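\documentclass[reqno,oneside]{amsart}
\usepackage{amssymb,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}

\title[]{Approaching the Tightest Chernoff-type Lower Bound for the Gaussian $\boldsymbol{Q}$-function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $\kappa>1$, the largest weight $\alpha$ such that $Q(x)\geq\alpha e^{-\kappa x^2/2}$ for all real $x$ is expressed through a probability measure on $(0,1)$ whose moments are explicit polynomials in $2/\pi$. Gaussian quadrature with $n$ nodes turns this expression into a closed-form lower bound. One node gives the bound of C\^ot\'e, Psaromiligkos, and Gross, each further node gives a strictly tighter bound, and the worst relative loss over all $\kappa>1$ is $\exp(-3n^{2/3}+O(\log n))$. For noise densities proportional to $e^{-|x|^\gamma}$ with $\gamma>1$, the analogous expression, with a measure on $(0,\infty)$, exists exactly when $\gamma\geq2$. We prove these results by continuing the point of contact of the bound to complex $\kappa$. The proof also shows that a gamma distribution is infinitely divisible under free multiplicative convolution exactly when its shape parameter is at least $1/3$.
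\end{abstract}

\maketitle

\section{Introduction}

The upper tail of the standard normal distribution is the Gaussian $Q$-function,
\[ Q(x)=\frac{1}{\sqrt{2\pi}}\int_x^\infty e^{-\frac{s^2}{2}}\,ds,\quad x\in\R. \]
When $Q$ has to be raised to a power or averaged over a fading distribution, it is often replaced by a bound of the Chernoff type, $\alpha e^{-\kappa x^2/2}$, for which both operations are easy~\cite{Simon}. A lower bound of this type with positive weight requires $\kappa>1$, and the tightest one then has the weight
\[ \alpha(\kappa)=\inf_{x\in\R}\,Q(x)\,e^{\frac{\kappa x^2}{2}}. \]
Any single value of $\alpha(\kappa)$ can be found numerically. In analytical work, however, one wants a formula in $\kappa$ that is guaranteed to stay below it.

Two such formulas are due to Chang et al.~\cite{Chang} and to C\^ot\'e et al.~\cite{Cote}, the second being derived from an inequality of Boyd~\cite{Boyd}. Both can be written as
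\begin{equation}\label{EQ:W}
W(\kappa,y)=\frac1\kappa\sqrt{\frac{(\kappa-1)\,e^{y}}{2\pi y}},
\end{equation}
the first with $y=1$ and the second with $y=2/(\pi(\kappa-1)+2)$. Are these the first two terms of a sequence of rational functions of $\kappa$, each giving a valid bound, that leads to $\alpha(\kappa)$?

In this note, we show that they are. The optimal value of $y$ is a Stieltjes transform of a positive measure on $(0,1)$, and the two known bounds are its Gaussian quadratures with zero nodes and one node. We obtain all the later terms and their sharp rate of uniform convergence. We also show that Gaussian noise is the borderline case for this positivity among generalized Gaussian noises.

Other work on single exponential bounds includes that of Gasull and Utzet~\cite{Gasull} and Wu et al.~\cite{Wu}. Since our sequence converges to the optimum, it eventually improves on any Chernoff-type lower bound at every $\kappa$ where that bound is not already optimal. The bounds in~\cite{Mastin,Tanash} gain accuracy in a different way, through a linear term in the exponent or through numerically optimized sums. The classical continued fraction and Pad\'e bounds (see~\cite{Gasull}) approximate Mills' ratio $R(x)=\sqrt{2\pi}\,Q(x)e^{x^2/2}$ itself, whereas our problem concerns the inverse function of $xR(x)$.

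The closest work in method comes from free probability. Belinschi et al.~\cite{BBLS} used the differential equation of the Gaussian Cauchy transform to continue its inverse, and so proved that the normal law is infinitely divisible under free additive convolution. Hasebe~\cite{Hasebe} proved the same property for gamma laws with shape in $(0,1/2]\cup[3/2,\infty)$. We borrow their idea of inverting a transform beyond its original sheet. The function that we must invert is the one that governs free \emph{multiplicative} convolution, which explains our last result. The quadrature and potential-theoretic techniques that we use are classical~\cite{Szego,Saff}.

The next section states and proves the results.

\section{Main Results}

Throughout, we write $\delta=\kappa-1$. Define $m_0=1$, $m_1=2/\pi$, and
\begin{equation}\label{EQ:m}
m_k=\frac{1}{k-1}\sum_{j=1}^{k-1}m_j\bigl(2-(j+1)\,m_{k-j}\bigr),\quad k\geq2.
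\end{equation}

\begin{theorem}\label{Thm:rep}
The numbers $m_k$ are the moments of a probability measure $\rho$ on $(0,1)$, and for every $\kappa>1$,
\[ \alpha(\kappa)=W\Bigl(\kappa,\int\frac{r\,d\rho(r)}{\delta+r}\Bigr)
=\frac12\exp\Bigl(\frac12\int\log\frac{\delta}{\delta+r}\,d\rho(r)\Bigr). \]
The measure $\rho$ has a continuous density, which lies between two positive constant multiples of $r^{-5/2}e^{-1/(2r)}$ on $(0,1)$.
\end{theorem}

For $n\geq1$, let $M_n$ be the $[n-1/n]$ Pad\'e approximant of $M(z)=\sum_{k\geq0}m_kz^k$, and let $M_0=0$. Put
\[ y_n(\delta)=1-M_n(-1/\delta),\qquad \alpha_n(\kappa)=W\bigl(\kappa,y_n(\delta)\bigr). \]
Each $y_n$ is a rational function with coefficients in $\mathbb{Q}(\pi)$. The first three are $y_0=1$, $y_1=2/(\pi\delta+2)$, and
\[ y_2=\frac{4\pi(\pi-3)\,\delta+2(4+2\pi-\pi^2)}{2\pi^2(\pi-3)\,\delta^2+\pi(3\pi^2-18\pi+28)\,\delta+2(4+2\pi-\pi^2)}. \]
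Thus $\alpha_0$ is the weight in~\cite{Chang} and $\alpha_1$ is the weight in~\cite{Cote}.

\begin{theorem}\label{Thm:bounds}
For all real $x$, every $\kappa>1$, and every $n\geq0$,
\[ Q(x)>\alpha_n(\kappa)\,e^{-\frac{\kappa x^2}{2}}. \]
The weights satisfy $\alpha_n(\kappa)<\alpha_{n+1}(\kappa)<\alpha(\kappa)$ and
\begin{equation}\label{EQ:fixed}
1-\frac{\alpha_n(\kappa)}{\alpha(\kappa)}\leq\pi\kappa\bigl(\sqrt\kappa+\sqrt{\kappa-1}\,\bigr)^{-4n}.
\end{equation}
Moreover, as $n\to\infty$,
\begin{equation}\label{EQ:uniform}
\sup_{\kappa>1}\Bigl(1-\frac{\alpha_n(\kappa)}{\alpha(\kappa)}\Bigr)=\exp\bigl(-3n^{2/3}+O(\log n)\bigr).
\end{equation}
\end{theorem}

For example, $\alpha_1(2)\approx0.38849$ and $\alpha_2(2)\approx0.39295$, while $\alpha(2)\approx0.39306$.

For $\gamma>1$, define the generalized Gaussian tail and its optimal weight by
\[ Q_\gamma(x)=\frac{\gamma}{2\Gamma(1/\gamma)}\int_x^\infty e^{-|s|^\gamma}ds,\qquad
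A_\gamma(\kappa)=\inf_{x\in\R}\,Q_\gamma(x)\,e^{\kappa|x|^\gamma}, \]
so that $A_2=\alpha$.

\begin{theorem}\label{Thm:threshold}
Let $\gamma>1$ and $p>0$.
\begin{enumerate}
\item[(i)] There is a probability measure $\rho_\gamma$ on $(0,\infty)$ such that
\[ A_\gamma(\kappa)=\frac12\exp\Bigl(\frac{\gamma-1}{\gamma}\int\log\frac{\delta}{\delta+r}\,d\rho_\gamma(r)\Bigr)\quad\text{for all }\kappa>1 \]
if and only if $\gamma\geq2$.
\item[(ii)] The function $A_\gamma$ extends holomorphically to $\C\setminus(-\infty,1]$ if and only if $\gamma\geq3/2$.
\item[(iii)] The gamma distribution with density $s^{p-1}e^{-s}/\Gamma(p)$ is infinitely divisible under free multiplicative convolution if and only if $p\geq1/3$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{Thm:rep}}
We carry a parameter $p>0$, which is needed for Theorem~\ref{Thm:threshold}. The Gaussian case is $p=1/2$. Let
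\begin{equation}\label{EQ:u}
u(t)=t^pe^t\,\Gamma(1-p,t)=\frac1{\Gamma(p)}\int_0^\infty\frac{t}{t+s}\,s^{p-1}e^{-s}\,ds,\quad |\arg t|<\pi,
\end{equation}
where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function (see~\cite[(8.6.4)]{NIST}). On $(0,\infty)$ we have $u'>0$, and $u$ increases from $0$ to $1$. For $\delta>0$, we may therefore define $t_\delta>0$ and $y(\delta)$ by
\[ u(t_\delta)=\frac1{1+\delta},\qquad y(\delta)=\frac{\delta\,t_\delta}{p}. \]

Suppose that $p=1-1/\gamma$. Only $x\geq0$ matters in the definition of $A_\gamma$, and with $t=x^\gamma$ we have $Q_\gamma(x)=\Gamma(1-p,t)/(2\Gamma(1-p))$. The derivative of $\log Q_\gamma+\kappa t$ with respect to $t$ is $\kappa-1/u(t)$. Hence the infimum is attained at $t_\delta$, and
\begin{equation}\label{EQ:dA}
\frac{d}{d\kappa}\log A_\gamma(\kappa)=t_\delta=\frac{p\,y(\delta)}{\delta}.
\end{equation}
For $Q$ itself, we take $p=1/2$ and $t=x^2/2$, which gives $u=xR(x)$. At the point of contact, $\kappa xR(x)=1$ and $y=\delta x^2$, so
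\begin{equation}\label{EQ:alpha}
\alpha(\kappa)=W\bigl(\kappa,y(\delta)\bigr).
\end{equation}

Our task is to continue $y$ to complex $\delta$. We use the variables
\[ t=e^\tau,\qquad \xi=t+p\tau. \]
By \eqref{EQ:u}, the function $U(\tau)=u(e^\tau)$ satisfies the linear equation
\begin{equation}\label{EQ:ode}
U'=(t+p)\,U-t,
\end{equation}
so it extends to an entire function of $\tau$. The following lemmas describe $U$ and construct its inverse.

\begin{lemma}\label{Lem:U}
Let $p>0$.
\begin{enumerate}
\item[(a)] We have $\im U>0$ for $0<\im\tau\leq\pi$. On the line $\im\tau=\pi$, we have $\im U=\pi|t|^pe^t/\Gamma(p)$.
\item[(b)] Uniformly for $|\im\tau|\leq9\pi/8$, we have $U\to0$ as $\re\tau\to-\infty$, and
\[ U=1-\frac pt+O(|t|^{-2}),\qquad \frac{dU}{dt}=\frac p{t^2}+O(|t|^{-3})\quad\text{as }\re\tau\to\infty. \]
\item[(c)] We have $U(\tau)=U(\tau-2\pi i)+c\,e^\xi$, where $c=2\pi i\,e^{-i\pi p}/\Gamma(p)$.
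\item[(d)] If $p<1$, then $U=\Gamma(1-p)\,e^\xi-t\int_0^1(1-s)^{-p}e^{ts}\,ds$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the integral in \eqref{EQ:u} and the Sokhotski--Plemelj formula.

For (b), we may assume by symmetry that $\im\tau\geq0$. Rotate the path of integration to $\arg s=\pi/4$. The new integral represents $U$ for $0\leq\im\tau\leq9\pi/8$, and there $|t+s|\geq\sin(\pi/8)\max(|t|,|s|)$. Dominated convergence gives the first limit. Expanding $t/(t+s)$ and $s/(t+s)^2$ in $s/t$ gives the two estimates.

The difference $U(\tau)-U(\tau-2\pi i)$ solves the homogeneous form of \eqref{EQ:ode}, so it is a constant multiple of $e^\xi$. On $\im\tau=\pi$ it equals $2i\im U$, and (a) identifies the constant. This proves (c).

Finally, (d) follows from $\Gamma(1-p,t)=\Gamma(1-p)-\int_0^ts^{-p}e^{-s}ds$.
\end{proof}

Let $\HH$ be the open upper half-plane. For $p\geq1/3$, put
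\[ h_1=\pi p-\pi/2,\qquad h_2=\max(\pi,\ \pi p+\pi/2), \]
and define
\[ D=\{0<\im\tau\leq\pi\}\cup\{\pi<\im\tau<3\pi,\ h_1<\im\xi<h_2\}. \]
This set is open, because $\im\xi=\pi p$ on the line $\im\tau=\pi$. In the strip $\pi<\im\tau<3\pi$, the three quantities $\im t$, $\im\tau-2\pi$, and $\im\xi-2\pi p$ have the same sign. In particular, $D$ lies below the line $\im\tau=2\pi$ when $p\geq1/2$.

In the part of $\overline D$ where $\im\tau>\pi$, the quantity $\im t$ is bounded. By Lemma~\ref{Lem:U}(b) and (c), every sequence that tends to infinity in $\overline D$ therefore has a subsequence of one of three kinds:
\begin{enumerate}
\item[(E1)] $\re\tau\to-\infty$, and $U\to0$;
\item[(E2)] $\re\tau\to\infty$ with either $\im\tau\leq\pi$ or $\re t\to-\infty$, and $U\to1$;
\item[(E3)] $\im\tau>\pi$ and $\re t\to\infty$, and $U=ce^\xi+O(1)\to\infty$.
\end{enumerate}

\begin{lemma}\label{Lem:T}
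Let $p\geq1/3$. Then $U$ maps $\Omega=\{\tau\in D:\im U>0\}$ conformally onto $\HH$. Its inverse $T$ extends continuously to $\overline\HH\setminus\{0,1\}$, equals $\log u^{-1}$ on $(0,1)$, and tends to infinity at $0$ and at $1$.
\end{lemma}

\begin{proof}
We first show that $\im U\leq0$ on $\partial D$. This is clear on the real axis. The rest of $\partial D$ lies on the curves $\im\xi=h_1$ and $\im\xi=h_2$.

Recall that $\zeta+e^\zeta$ maps $|\im\zeta|<\pi$ conformally onto the plane slit along $(-\infty,-1]\pm\pi i$. Taking $\zeta=\tau-2\pi i-\log p$, we see that $\xi$ maps $\pi<\im\tau<3\pi$ conformally onto the plane slit along the two half-lines
\[ \re\xi\leq p\log p-p,\qquad \im\xi\in\{\pi p,\,3\pi p\}. \]
On a line $\xi=\sigma+ih$, let $\phi(\sigma)=e^{-\sigma}\im U$. Equation \eqref{EQ:ode} reads $dU/d\xi=U-t/(t+p)$. Together with Lemma~\ref{Lem:U}(b) and (c), it gives
\[ \phi'(\sigma)=-\frac{p\,e^{-\sigma}\im t}{|t+p|^2},\qquad
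\lim_{\sigma\to\infty}\phi(\sigma)=\frac{2\pi}{\Gamma(p)}\cos(h-\pi p). \]
If $h=h_1$, or if $h=h_2$ and $p\geq1/2$, then $\im t\leq0$ and the limit is zero. Thus $\phi\leq0$.

If $h=h_2$ and $1/3<p<1/2$, then $h=\pi$ lies between $2\pi p$ and $3\pi p$. Here $\im t>0$, so $\phi$ decreases. The line runs between the slits, so $t\to0$ as $\sigma\to-\infty$, and Lemma~\ref{Lem:U}(d) gives $\phi\to\Gamma(1-p)\sin\pi=0$. Again $\phi\leq0$.

If $p=1/3$, then the line $\im\xi=h_2$ contains the upper slit, which corresponds to $\im\tau=3\pi$. There $U$ is real by Lemma~\ref{Lem:U}(d), and beyond the tip of the slit $\phi$ decreases from zero. This proves the claim about $\partial D$.

The claim and (E1)--(E3) show that $U\colon\Omega\to\HH$ is proper. It therefore takes every value in $\HH$ the same number of times, counted with multiplicity. We count the solutions of $U=iN$ for large $N>0$. Since $U$ is bounded for $|\im\tau|\leq\pi$, Lemma~\ref{Lem:U}(c) places all solutions in the part of $D$ above $\im\tau=\pi$ that corresponds to the rectangle
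\[ \bigl|\re\xi-\log(N/|c|)\bigr|<1,\qquad h_1<\im\xi<h_2. \]
We have $\arg(ce^\xi)=\im\xi-h_1$ and $\pi\leq h_2-h_1\leq7\pi/6$. Hence $ce^\xi-iN$ has one zero in the rectangle and has modulus at least $N/2$ on its boundary. Since $U-ce^\xi$ is bounded, Rouch\'e's theorem gives exactly one solution. So $U\colon\Omega\to\HH$ is a conformal bijection.

The set $\Omega$ contains the strip $0<\im\tau<\pi$, and $U'>0$ on $\R$. Thus $T$ continues $\log u^{-1}$ from $(0,1)$. The cluster set of $T$ at a real point $w$, taken in the Riemann sphere, is connected and lies in the countable set $U^{-1}(w)\cup\{\infty\}$. It is therefore a single point, which gives a continuous extension. This point is finite for $w\neq0,1$ by (E1)--(E3). It is infinite for $w=0,1$, as we see by approaching along $(0,1)$.
\end{proof}

\begin{lemma}\label{Lem:y}
Let $p\geq1/3$. Then $\log y$ extends holomorphically to $\C\setminus(-\infty,0]$, and $\im\log y(\delta)\geq0$ for $\im\delta<0$. If $1/2\leq p<1$, then there is a probability measure $\rho$ on $(0,\infty)$ such that, with $\gamma=1/(1-p)$,
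\begin{equation}\label{EQ:rep}
y(\delta)=\int\frac{r\,d\rho(r)}{\delta+r},\qquad
\log\bigl(2A_\gamma(\kappa)\bigr)=p\int\log\frac{\delta}{\delta+r}\,d\rho(r).
\end{equation}
\end{lemma}

\begin{proof}
For $\im\delta<0$, set
\[ \log y(\delta)=\log\delta-\log p+T\bigl(1/(1+\delta)\bigr), \]
and reflect across $(0,\infty)$. The imaginary part is a bounded harmonic function in the lower half-plane, and it vanishes on $(0,\infty)$. At a negative $\delta\neq-1$, its boundary value is $\im T(w)-\pi$, where $w=1/(1+\delta)$ is real and outside $[0,1]$. By Lemma~\ref{Lem:U}(a), $U$ takes no such value for $0\leq\im\tau\leq\pi$. So this boundary value is positive, and it is at most $\pi$ when $p\geq1/2$. The maximum principle for bounded harmonic functions, which allows finitely many exceptional boundary points, gives $\im\log y\geq0$. For $p\geq1/2$ it also gives $\im\log y\leq\pi$.

Now let $1/2\leq p<1$. A holomorphic function on $\C\setminus(-\infty,0]$ that is positive on $(0,\infty)$ and satisfies $\im\delta\cdot\im y(\delta)\leq0$ has the form
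\[ y(\delta)=\frac{b_0}{\delta}+b_1+\int_{(0,\infty)}\frac{d\mu(r)}{\delta+r}, \]
with $b_0,b_1\geq0$ and $\mu$ a positive measure~\cite[Ch.~7]{SSV}. Lemma~\ref{Lem:U}(b) gives $y(0+)=1$, so $b_0=0$. For every $p<1$, Lemma~\ref{Lem:U}(d) gives
\begin{equation}\label{EQ:large}
t_\delta\sim\bigl(\Gamma(1-p)\,\delta\bigr)^{-1/p}\quad\text{as }\delta\to\infty.
\end{equation}
Thus $y\to0$ and $b_1=0$. It follows that $d\rho=d\mu/r$ is a probability measure, which proves the first formula in \eqref{EQ:rep}. By \eqref{EQ:large}, we also have $A_\gamma(\kappa)\to1/2$. Integrating \eqref{EQ:dA} from $\kappa$ to $\infty$ gives the second formula.
\end{proof}

We now fix $p=1/2$ and determine the support and density of $\rho$. Here $h_1=0$, $h_2=\pi$, and $c=2\sqrt\pi$. By Lemma~\ref{Lem:T} and Stieltjes inversion, $\rho$ has a continuous density away from $r=1$, namely
\[ \rho'(r)=\frac{\im y(-r-i0)}{\pi r}=-\frac2\pi\im t,\qquad\text{where } t=e^{T(w)},\quad w=\frac1{1-r}. \]
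There are three cases.

\medskip
\noindent\textbf{Case 1:} $r>1$

On the line $\im\tau=2\pi$, we have $U=xR(x)$ with $x=\sqrt2\,e^{\tau/2}<0$. So $U$ takes every negative value on this line, and $U'<0$ there by \eqref{EQ:ode}. The points just below the line thus belong to $\Omega$. Hence $\im T(w)=2\pi$ for all $w<0$, and $\rho'(r)=0$.

\medskip
\noindent\textbf{Case 2:} $r=1$

As $w\to\infty$ in $\overline\HH$, we are in (E3), so $ce^\xi=w+O(1)$ and $t=O(\log|w|)$. Thus $(1+\delta)y(\delta)\to0$ as $\delta\to-1$, and $\rho$ has no atom at $1$. If $w\to+\infty$ through real values, then $\im\xi\to0$ and $\im\tau\to2\pi$. This gives $\im t\to-\pi$, and so $\rho'(1-)=2$.

\medskip
\noindent\textbf{Case 3:} $0<r<1$

Here $w>1$. The function $U$ takes no such value for $0\leq\im\tau\leq\pi$ or for $\im\tau=2\pi$. Therefore $\pi<\im T(w)<2\pi$, and $\rho'(r)>0$.

As $r\to0$, we have $w\to1$ and $T(w)\to\infty$, so we are in (E2). Write $t=-s-i\eta$, where $s\to\infty$ and $\eta>0$ is bounded. Integrate $dU/dt$ from $-s$ to $t$ and take imaginary parts. By Lemma~\ref{Lem:U}(a) and (b),
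\[ 0=\im w=\sqrt{\pi s}\,e^{-s}-(1+o(1))\frac{\eta}{2s^2}. \]
Thus $\rho'(r)\sim4\pi^{-1/2}s^{5/2}e^{-s}$. Lemma~\ref{Lem:U}(b) also gives $r=1/(2s)+O(s^{-2})$, that is, $s=1/(2r)+O(1)$. With continuity, positivity, and Case~2, this proves the stated bounds on the density.

\medskip

It remains to find the moments of $\rho$, which we denote for now by $\tilde m_k$. By \eqref{EQ:large}, $\tilde m_1=\lim_{\delta\to\infty}\delta y(\delta)=2/\pi$. Differentiating $u(t_\delta)=1/(1+\delta)$ and using \eqref{EQ:ode}, we obtain
\[ \delta y'=y-\frac{2\delta y}{(1+\delta)(1-y)}. \]
With $z=-1/\delta$, we have $1-y=\tilde M(z)=\sum_k\tilde m_kz^k$ for $\delta>1$, and the equation becomes
\[ \tilde M\,(z\tilde M'+\tilde M-1)=\frac{2(\tilde M-1)}{1-z}. \]
The coefficient of $z^k$ gives $\sum_{j=1}^k(j+1)\tilde m_j\tilde m_{k-j}=2\sum_{j=1}^k\tilde m_j$, which is the recursion \eqref{EQ:m}. So $\tilde m_k=m_k$, and Theorem~\ref{Thm:rep} follows from \eqref{EQ:alpha} and \eqref{EQ:rep}.

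\subsection{Proof of Theorem~\ref{Thm:bounds}}
For $n\geq1$, let $\rho_n$ be the Gaussian quadrature rule for $\rho$. This is the probability measure on $n$ points of $(0,1)$ that has the same moments as $\rho$ up to order $2n-1$~\cite[Sec.~3.4]{Szego}. Let $\rho_0=0$. By uniqueness of Pad\'e approximants, $M_n(z)=\int(1-zr)^{-1}d\rho_n(r)$, and so
\[ 1-y_n(\delta)=\int\frac{\delta}{\delta+r}\,d\rho_n(r). \]

Let $q$ be a real polynomial of degree at most $n$ with $q(-\delta)=1$. The rule is exact for the polynomial $(1-q(r)^2)/(\delta+r)$, so $y_n-y$ is the integral of $\delta q^2/(\delta+r)$ against $\rho-\rho_n$. Therefore
\begin{equation}\label{EQ:min}
y_n(\delta)-y(\delta)=\min_q\int\frac{\delta\,q(r)^2}{\delta+r}\,d\rho(r).
\end{equation}
The only minimizer is the $q$ that vanishes at all the nodes, and it has degree exactly $n$. It follows that $0<y<y_{n+1}<y_n\leq1$. Since $W(\kappa,\cdot)$ is strictly decreasing on $(0,1]$, we get $\alpha_n<\alpha_{n+1}<\alpha$, and with it the lower bound for $Q$.

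\begin{remark}
The inequality $y<y_1$ is equivalent to Boyd's inequality in the form used in~\cite{Cote}. We did not assume it: here it is Jensen's inequality for $\rho$.
\end{remark}

Next, by \eqref{EQ:W},
\[ L_n(\kappa):=\log\frac{\alpha(\kappa)}{\alpha_n(\kappa)}=\frac12\int_y^{y_n}\frac{1-s}{s}\,ds. \]
We have $y\geq m_1/\kappa=2/(\pi\kappa)$, and $1-y_n\geq\delta/\kappa$ for $n\geq1$. Hence
\begin{equation}\label{EQ:L}
\frac{\delta}{2\kappa}\,(y_n-y)\leq L_n(\kappa)\leq\frac{\pi\kappa}{4}\,(y_n-y),
\end{equation}
where the left inequality is for $n\geq1$. The Chebyshev polynomial $\cos(n\arccos(1-2r))$ is bounded by $1$ on $[0,1]$ and is at least $\frac12(\sqrt\kappa+\sqrt{\kappa-1})^{2n}$ at $r=-\delta$. Normalizing it and using it in \eqref{EQ:min} proves \eqref{EQ:fixed}, since $1-e^{-L_n}\leq L_n$.

For \eqref{EQ:uniform}, we need polynomials adapted to the decay of $\rho$ at zero. Below, $C$ denotes positive absolute constants.

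\begin{lemma}\label{Lem:poly}
The following statements hold for all large $n$.
\begin{enumerate}
\item[(a)] There are points $1/n<r_1<\dots<r_n=1$ such that $b(r)=\prod_j(1-r/r_j)$ satisfies
\[ b(r)^2e^{-1/(2r)}\leq n^Ce^{-3n^{2/3}},\quad 0<r\leq1. \]
\item[(b)] Every real polynomial $q$ of degree at most $n$ with $q(-n^{-2})=1$ satisfies
\[ \int_0^1q(r)^2e^{-1/(2r)}\,dr\geq n^{-C}e^{-3n^{2/3}}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in(0,1)$ solve $8na^{3/2}=1-a$, so that $\sqrt a=\frac12n^{-1/3}(1+O(n^{-2/3}))$. Let $S(z)=\sqrt{(z-a)(z-1)}$ be the branch outside $[a,1]$ with $S(z)\sim z$ at infinity. Define
\[ F(z)=n\log\frac{2z-1-a+2S(z)}{1-a}+\frac{1+S(z)/\sqrt a}{4z},\qquad V=\re F. \]
Since $S(0)=-\sqrt a$, the singularity at zero is removable. Thus $V$ is harmonic outside $[a,1]$, equals $1/(4r)$ on $[a,1]$, and is $n\log|z|+O(1)$ at infinity. Direct computation gives
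\[ V(0)=n\log\frac{1+\sqrt a}{1-\sqrt a}+\frac{1+a}{8a}=\frac32\,n^{2/3}+O(1) \]
and, by the choice of $a$,
\begin{equation}\label{EQ:dF}
\frac{d}{dz}\Bigl(F(z)-\frac1{4z}\Bigr)=\frac{(z-a)\bigl(nz+1/(4\sqrt a)\bigr)}{z^2S(z)}.
\end{equation}
The right side is positive on $(0,a)$, so $V(r)\leq1/(4r)$ on all of $(0,1]$. Cauchy's formula for $F'$ shows that
\[ V(z)-V(0)=\int_a^1\log\Bigl|1-\frac zs\Bigr|\,d\nu(s),\qquad
\nu'(s)=\frac{ns+1/(4\sqrt a)}{\pi s^2}\sqrt{\frac{s-a}{1-s}}. \]
The measure $\nu$ has mass $n$, and $\nu'(s)\leq Cn^3(1-s)^{-1/2}$.

To prove (a), choose $a=r_0<r_1<\dots<r_n=1$ so that each $I_j=[r_{j-1},r_j]$ has $\nu$-mass $1$. Note that $a>1/n$ for large $n$. Given $r\in(0,1]$, let $k\geq1$ be the least index with $r\leq r_k$. The inequality $|r-r_j|\leq|r-s|$ holds for $s\in I_j$ when $j<k$, and for $s\in I_{j+1}$ when $k\leq j<n$. Also, $|r-r_n|\leq1$, and $r_j\geq s$ on $I_j$. Summing over $j$, we find that
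\[ \log|b(r)|\leq V(r)-V(0)+\int_{I_k}\log\frac1{|r-s|}\,d\nu(s). \]
By Jensen's inequality, the last integral is at most $4\log\int|r-s|^{-1/4}d\nu(s)\leq C\log n$. This proves (a).

To prove (b), let $f(z)=q(z)e^{-1/(4z)}$ and $B=\max_{[a,1]}|f|$. The maximum principle for $\log|q|-V$ gives $|q|\leq Be^V$ on $\C$. Since $V(-n^{-2})-V(0)\leq1/(na)\leq C$, it follows that
\[ B\geq\exp\bigl(-\tfrac32n^{2/3}-C\bigr). \]
Within distance $n^{-6}$ of $[a,1]$, the expression \eqref{EQ:dF} has modulus at most $Cn^3|z-1|^{-1/2}$. Integrating from the nearest point of $[a,1]$, we get $V(z)-\re\frac1{4z}\leq C$, and hence $|f|\leq CB$ in this neighborhood. Cauchy's estimate gives $|f'|\leq Cn^6B$ on $[a,1]$. Therefore $|f|\geq B/2$ on a subinterval of length at least $n^{-6}/C$, which proves (b).
\end{proof}

We can now prove \eqref{EQ:uniform}. Since $b(-\delta)\geq\kappa$, the choice $q=b/b(-\delta)$ in \eqref{EQ:min} and \eqref{EQ:L} gives
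\[ L_n(\kappa)\leq\frac\pi4\int b^2\,d\rho\quad\text{for every }\kappa>1. \]
On $(0,1/n]$ we have $0\leq b\leq1$, so by Theorem~\ref{Thm:rep} this interval contributes $O(e^{-n/3})$. On $[1/n,1)$ we have $\rho'(r)\leq Cn^{5/2}e^{-1/(2r)}$, and Lemma~\ref{Lem:poly}(a) applies. Thus $\sup_\kappa L_n(\kappa)\leq n^Ce^{-3n^{2/3}}$.

In the other direction, take $\delta=n^{-2}$. Since $\rho'(r)\geq e^{-1/(2r)}/C$, Lemma~\ref{Lem:poly}(b) with \eqref{EQ:min} and \eqref{EQ:L} gives $L_n(1+n^{-2})\geq n^{-C}e^{-3n^{2/3}}$. Because $1-e^{-L}\sim L$ as $L\to0$, Theorem~\ref{Thm:bounds} follows.

\subsection{Proof of Theorem~\ref{Thm:threshold}}
We return to general $p$. One more lemma is needed, to show that the continuation in Lemma~\ref{Lem:y} fails below $1/3$.

\begin{lemma}\label{Lem:fail}
If $0<p<1/3$, then $\delta\mapsto t_\delta$ has no meromorphic extension to $\C\setminus(-\infty,0]$.
\end{lemma}

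\begin{proof}
Suppose that it has one, and regard $t$ as a function of $w=1/(1+\delta)$ on the simply connected domain $(\C\setminus\R)\cup(0,1)$. By \eqref{EQ:ode},
\[ \frac{t'(w)}{t(w)}\,\bigl(pw-(1-w)\,t(w)\bigr)=1. \]
At a zero or pole of $t$, the left side would have a pole. So $T=\log t$ is holomorphic. Let $\Omega'$ be the component of $\{\im U>0\}$ that contains the strip $0<\im\tau\leq\pi$. The identity $T(U(\tau))=\tau$ holds near the real axis, and hence throughout $\Omega'$.

By Lemma~\ref{Lem:U}(d), as $\re\tau\to-\infty$ with $\pi\leq\im\tau\leq3\pi$,
\[ \im U=\Gamma(1-p)\,|t|^p\bigl(\sin(p\im\tau)+o(1)\bigr), \]
and on the line $\im\tau=3\pi$ we have $\im U=\Gamma(1-p)|t|^pe^t\sin3\pi p$. Both are positive because $3\pi p<\pi$. So $\Omega'$ contains the whole line $\im\tau=3\pi$.

For large $s>0$, let $\tau_1=\log s+\pi i$ and $\tau_3=\log s+3\pi i$. By Lemma~\ref{Lem:U}(b), we have $dU/dt=(1+o(1))p/s^2$ on the neighborhood of $\tau_1$ given by $|t+s|\leq1$. By Rouch\'e's theorem, $U$ has an inverse with values in this neighborhood, defined on the disk $\Delta$ with center $U(\tau_1)$ and radius $p/(2s^2)$. This inverse agrees with $T$ near $U(\tau_1)$, and hence on the connected set $\Delta\cap\HH$.

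By Lemma~\ref{Lem:U}(c), $|U(\tau_3)-U(\tau_1)|=|c|s^pe^{-s}$, so $U(\tau_3)\in\Delta\cap\HH$ for large $s$. Then $\tau_3=T(U(\tau_3))$ lies within $O(1/s)$ of $\tau_1$, which is false.
\end{proof}

For parts (i) and (ii), let $p=1-1/\gamma$. Then $\gamma\geq2$ means $p\geq1/2$, and $\gamma\geq3/2$ means $p\geq1/3$.

If $\gamma\geq2$, the representation in (i) is \eqref{EQ:rep}. Conversely, if the representation holds, then by \eqref{EQ:dA} the function
\[ \delta^2t_\delta=p\int\frac{\delta r}{\delta+r}\,d\rho_\gamma(r) \]
is positive and increasing. By \eqref{EQ:large}, this forces $p\geq1/2$.

If $\gamma\geq3/2$, then Lemma~\ref{Lem:y} and \eqref{EQ:dA} give the extension in (ii). Conversely, an extension of $A_\gamma$ makes $t_\delta=A_\gamma'/A_\gamma$ meromorphic, so $p\geq1/3$ by Lemma~\ref{Lem:fail}.

For (iii), we recall a theorem of Bercovici and Voiculescu~\cite[Thm.~6.13]{BV}. Given a probability measure $\mu$ on $(0,\infty)$, let $\psi(\zeta)=\int\zeta s/(1-\zeta s)\,d\mu(s)$, and define $\Sigma$ on the negative axis by
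\[ \Sigma(z)=\frac\zeta z,\qquad\text{where } z=\frac{\psi(\zeta)}{1+\psi(\zeta)},\quad\zeta<0. \]
Then $\mu$ is infinitely divisible under free multiplicative convolution if and only if $\log\Sigma$ extends holomorphically to $\C\setminus[0,\infty)$ with nonpositive imaginary part on $\HH$.

For the gamma distribution, \eqref{EQ:u} gives $\psi(-1/t)=u(t)-1$. Therefore
\[ \Sigma(-\delta)=\frac1{\delta\,t_\delta}=\frac1{p\,y(\delta)}. \]
The criterion holds for $p\geq1/3$ by Lemma~\ref{Lem:y}, and it fails for $p<1/3$ by Lemma~\ref{Lem:fail}. This completes the proof of the last theorem.

\end{document}
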